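# Horizon-free Performance Monitoring with Signed Label Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a model's performance can be estimated without new labels when the data drift gradually. Koebler et al. (2025) bound the error of their method, IUPM, by the accumulated drift $V_t$ when the distributions are known. With $n$ samples per step in $[0,1]^d$, $d\ge3$, their bound acquires a term of order $t\,n^{-1/d}$, and we show that IUPM can fail even when nothing drifts. We introduce Signed Label Transport (SLT). For a fixed Lipschitz constant, its error is $O(V_t+(n\log n)^{-1/d})$ at every time $t$, and no better rate holds uniformly in $t$. We also determine the best coefficient of $V_t$ attainable from samples uniformly in $t$: it is exactly $2$. Our upper bounds hold with an effective drift that never exceeds $V_t$ and can be arbitrarily smaller.

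## 1 INTRODUCTION

A deployed model is usually validated once, on labeled data, and afterwards sees only unlabeled inputs. If these inputs drift slowly, its accuracy may fall long before anyone notices. A useful monitor therefore needs a guarantee that survives a long deployment and applies to the finite batches it actually receives.

Koebler et al. (2025) proposed Incremental Uncertainty-aware Performance Monitoring (IUPM), which carries the initial labels through a sequence of optimal transport couplings. Suppose step $s$ moves the inputs by at most $\varepsilon_s$ in Wasserstein distance, and the label distribution is $L_s$-Lipschitz across that step. Their Theorem 1 then gives
$$|\mathcal L_t-\hat{\mathcal L}^{\rm IUPM}_t|\le V_t:=\sum_{s=1}^tL_s\varepsilon_s. \tag{1}$$
This bound accumulates in two ways. It charges for every movement of mass, including movements that are later undone. On samples, it also charges for the sampling fluctuation of every batch. Our contributions are as follows.

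- We replace $V_t$ by an **effective drift** $V_t^*\le V_t$ and remove the factor $t$ from the sampling error, in any Polish metric space (Proposition 1).
- We introduce **Signed Label Transport (SLT)**, which lowers the sampling error to $(n\log n)^{-1/d}$, below the rate of empirical optimal transport itself. We prove a matching lower bound for all estimators (Theorem 1).
- We show that the drift coefficient $2$ is attainable from samples uniformly in $t$, and that no smaller coefficient is (Theorem 2).

## 2 BACKGROUND AND RELATED WORK

**Label-free performance estimation.** Many methods use the model's confidence (Garg et al., 2022; Lu et al., 2023). Decker et al. (2024) transport labels directly between two domains, and Koebler et al. (2025) use this as a baseline called NIPM. Chen and Xia (2026) bound the target risk of a Lipschitz model using a transport coupling between two domains, but estimating their bound requires target labels. We know of no earlier improvement of (1).

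**Gradual domain adaptation.** Here the goal is to update a classifier. The bound of Kumar et al. (2020) is exponential in the number of steps. Those of Wang et al. (2022) and He et al. (2024) contain a sampling term linear in it.

**Matching and extrapolation.** Nearest-neighbor matching has bias of order $n^{-1/d}$ in general (Abadie and Imbens, 2006; Portier et al., 2024). Negative neighbor weights have been used to exploit higher-order smoothness (Samworth, 2012; Okuno and Shimodaira, 2020), which is not available here. The estimator in Theorem 2 is a sample version of McShane's (1934) extension formula. Khan et al. (2023) use such Lipschitz envelopes for off-policy evaluation.

**Estimation on large alphabets.** Replacing $n$ by $n\log n$ is a known phenomenon for functionals of discrete distributions (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016; Orlitsky et al., 2016), and it motivated our weights. The lower bound in Theorem 1 adapts the moment-matching method of Wu and Yang. Related lower bounds are known for treatment effects (Zeng et al., 2024) and, with the same rate $(n\log n)^{-1/d}$, for estimating Wasserstein distances (Niles-Weed and Rigollet, 2022).

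**Optimal transport.** We write $\mathcal W$ for the 1-Wasserstein distance. For the empirical measure $\hat P$ of $n$ draws from $P$, let $w_n(P)=\mathbb E\,\mathcal W(\hat P,P)$. On $[0,1]^d$ with $d\ge3$, its worst-case order is $n^{-1/d}$ (Dudley, 1969; Fournier and Guillin, 2015). We borrow the multiscale matching argument behind this result.

## 3 HORIZON-FREE PERFORMANCE MONITORING

**Problem Setup.** Inputs and labels lie in Polish metric spaces, and $c$ is the input metric. At time $s$, inputs have law $P_s$ with finite first moment, and the label of $x$ has law $\eta_s(x)$. The model $f$ is any measurable map. The loss $\mathcal L$ takes values in $[0,1]$ and is 1-Lipschitz in the label. Put
$$\mu_s(a,x)=\mathbb E_{Y\sim\eta_s(x)}\mathcal L(a,Y),\qquad \mathcal L_t=\mathbb E_{X\sim P_t}\,\mu_t(f(X),X).$$
We observe $n$ labeled pairs $(Z_j,Y_j)$ from time $0$ and $n$ unlabeled inputs from each later time, all independent. The inputs from time $t$ are $x_1,\dots,x_n$, and $\ell_i(y)=\mathcal L(f(x_i),y)$. We assume $n\ge3$.

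**Definition 1** (Koebler et al., 2025). A shift is *gradually Lipschitz smooth* if $\mathcal W(P_s,P_{s-1})\le\varepsilon_s$ and
$$\mathcal W(\eta_s(x),\eta_{s-1}(x'))\le L_s\,c(x,x')\qquad(x\in S_s,\ x'\in S_{s-1})$$
for all $s\ge1$. Here $S_s$, the set of possible inputs at time $s$, is a Borel set with $P_s(S_s)=1$.

We assume this throughout and write $L=\min_{s\le t}L_s$. The Lipschitz condition is inherited by the empirical input measures. Applying (1) to them, and adding the fluctuations of the source labels and the target batch, gives
$$\mathbb E|\mathcal L_t-\hat{\mathcal L}^{\rm IUPM}_t|\le V_t+\sum_{s=1}^tL_s\big(w_n(P_s)+w_n(P_{s-1})\big)+n^{-1/2}. \tag{2}$$
This is what (1) guarantees for IUPM run on data.

**Definition 2.** A *chain* is a random element $(X_0,\dots,X_t)$ of $S_0\times\dots\times S_t$ with $X_0\sim P_0$ and $X_t\sim P_t$. Its cost is $A=\sum_sL_s\,c(X_s,X_{s-1})$. The *effective drift* $V_t^*$ is the infimum of $\mathbb EA$ over all chains.

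The intermediate marginals of a chain are unconstrained. Gluing the couplings of IUPM produces one chain, so $V_t^*\le V_t$. If all $S_s$ coincide, a chain can wait and move only at the cheapest step. In that case $V_t^*=L\,\mathcal W(P_0,P_t)$, however long the path.

**Proposition 1.**

*(a) Every chain satisfies $|\mathcal L_t-\mathbb E\,\mu_0(f(X_t),X_0)|\le\mathbb EA$.*

*(b) Let the permutation $\tau$ minimize $\sum_ic(x_i,Z_{\tau(i)})$. Then the NIPM estimate satisfies*
$$\mathbb E\Big|\mathcal L_t-\frac1n\sum_i\ell_i(Y_{\tau(i)})\Big|\le3V_t^*+L\big(w_n(P_0)+w_n(P_t)\big)+n^{-1/2}.$$

Part (a) is the argument of Koebler et al. applied to a general chain, and it contains (1). Part (b) shows that the sampling error need only be paid at the two endpoints.

**Signed Label Transport.** For the rest of this section, inputs lie in $[0,1]^d$ with the Euclidean metric, and $L_1=L$. The latter holds when the $L_s$ are equal or nondecreasing. Otherwise it can be enforced by replacing $L_s$ with $\max\{L_s,L_1\}$, which may enlarge the drift.

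A target point is typically at distance $n^{-1/d}$ from the nearest labeled point. We weight its neighbors so that, in expectation, they act like the nearest point of a larger sample. Let $\Lambda_j(u)=\sum_{i\le j}\binom ji(-u)^i/i!$ be the Laguerre polynomials. For $K\ge1$, set $q=\sum_{j<K}(K-j)\Lambda_j$ and define weights $\theta_k$ by
$$\kappa(u):=\frac{e^{-u}q(u)^2}{\sum_{j=1}^Kj^2}=\sum_{k\ge1}\theta_k\,\frac{e^{-u}u^{k-1}}{(k-1)!}. \tag{3}$$
Only the first $2K-1$ weights are nonzero. For $K=2$ they are $9/5,-6/5,2/5$. The weights alternate in sign, but $\kappa$ is nonnegative.

Put $m=\lfloor n/3\rfloor$, $H=m^{-9/(10d)}$ and $K=1+\lfloor\frac1{20}\log_9m\rfloor$. SLT has four steps.

1. Keep the targets $x_1,\dots,x_m$. Call the first $m$ source pairs the *base*. Draw $M\sim{\rm Poi}(m)$ and call the next $M$ source pairs the *pool*. If $M>2m$, return $0$.
2. Call $x_i$ *crowded* if $d\le2$, or if more than $m^{1/5}$ targets lie within distance $2H$ of it. Let $\omega_i(r)=r$ for crowded points and $\omega_i(r)=(r-H)_+$ otherwise. Choose an at most two-to-one map $\tau:[m]\to[m]$ minimizing $\sum_i\omega_i(|x_i-Z_{\tau(i)}|)$.
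3. For uncrowded $x_i$, list the labels $Y_{i,1},Y_{i,2},\dots$ of the pool points within distance $H$, nearest first. Break ties by independent uniform marks attached to the pool points. For crowded $x_i$, the list is empty. Set
$$\hat\ell_i=\ell_i(Y_{\tau(i)})+\sum_k\theta_k\big(\ell_i(Y_{i,k})-\ell_i(Y_{\tau(i)})\big).$$
4. Return $\frac1m\sum_i\hat\ell_i$, clipped to $[0,1]$, as $\hat{\mathcal L}^{\rm SLT}_t$.

SLT runs in polynomial time and does not need the constants $L_s$ or $\varepsilon_s$. To state its optimality, define
$$R_n(V,L)=\sup_{t,f}\ \inf_{\hat{\mathcal L}}\ \sup\ \mathbb E|\mathcal L_t-\hat{\mathcal L}|.$$
The inner supremum is over shifts with binary labels, the 0–1 loss, $L_s\equiv L$ and $V_t\le V$. The estimator may use $f$, all constants and all $t+1$ batches. Let
$$r_n=n^{-1/2}\quad(d\le2),\qquad r_n=(n\log n)^{-1/d}\quad(d\ge3).$$

**Theorem 1.** *For every $t$,*
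$$\mathbb E|\mathcal L_t-\hat{\mathcal L}_t^{\rm SLT}|\le4V_t^*+C_d(1+L)\,r_n.$$
*Moreover, for all $V>0$, with constants depending only on $d$ and $L>0$,*
$$R_n(V,L)\asymp\min\{V,1\}+r_n.$$

Solving $r_n\asymp\delta$ gives the following.

**Corollary 1.** *Fix $d\ge3$ and $L>0$. For small $\delta$ and $0<V\le\delta/8$, the least $n$ with $R_n(V,L)\le\delta$ is of order $\delta^{-d}/\log(1/\delta)$.*

For the same accuracy, (2) asks for batches of size $(t/\delta)^d$.

**The Coefficient of the Drift.** When the distributions are known, the coefficient $1$ in (1) is optimal (Appendix A.3). With samples, the optimal coefficient changes.

Partition $[0,1]^d$ into cubes of side $h=1/\lceil(n/\log n)^{1/(d+3)}\rceil$. Call a cube $Q$ *heavy* if it contains at least $k=\lceil h^{-2}\log n\rceil$ source points, and let $\bar\ell_i(Q)$ be the average of $\ell_i(Y_j)$ over these points. Define the envelope estimator
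$$\hat{\mathcal L}_t^{\rm env}=\frac1n\sum_{i=1}^n\min\Big\{1,\ \min_{Q\text{ heavy}}\big[\bar\ell_i(Q)+L\,{\rm dist}(x_i,Q)\big]\Big\}.$$

**Theorem 2.** *For every $t$,*
$$\mathbb E|\mathcal L_t-\hat{\mathcal L}_t^{\rm env}|\le2V_t^*+C_d(1+L)\Big(\frac{\log n}n\Big)^{1/(d+3)}.$$
*Conversely, let $d\ge3$, $L>0$ and $\alpha<2$. There is $\bar V>0$ such that $R_n(V,L)\ge\alpha V$ for all $V\le\bar V$ and all $n$. Hence*
$$\lim_{V\downarrow0}\lim_{n\to\infty}R_n(V,L)/V=2.$$

In the lower bound, a fine cloud of inputs rotates in a direction that the samples do not reveal. One $V$ is lost because the labels change, as in (1). The other is lost because the monitor cannot tell where the inputs came from. All proofs are in Appendix A.

## 4 EXAMPLES

Both kinds of accumulation really occur for IUPM. Take inputs in $\{0,1\}$, $Y=X$, $f(x)=x$ and the 0–1 loss. Then $L_s\equiv1$ is admissible, and the true loss is always zero.

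**Proposition 2.**

*(a) Let $P_s(1)$ alternate between $1/2$ and $1/2+\varepsilon$, starting at $1/2$, where $0<\varepsilon<1/2$. With known distributions, IUPM has error at least $\frac12(1-(1-\varepsilon)^t)$.*

*(b) Let $P_s(1)=1/2$ for all $s$. Run on the empirical measures, IUPM has expected error at least $\frac12(1-e^{-t/(5\sqrt n)})$.*

In (a), $V_t=t\varepsilon$ but $V_t^*\le\varepsilon$. In (b), nothing drifts, yet for $t\gg\sqrt n$ IUPM rates a perfect classifier at about chance level. By Theorem 1, SLT has error $O(\varepsilon+n^{-1/2})$ in (a) and $O(n^{-1/2})$ in (b), at all times.

## 5 CONCLUSION

Under gradual Lipschitz smoothness, sampling error need not accumulate. We determined the horizon-uniform minimax rate in every dimension, and the optimal drift coefficient for $d\ge3$.

Our results use a bounded loss and a metric cost. The lower bounds take the worst horizon and the worst model, so better rates may be possible for a prescribed horizon or a regular decision boundary. The logarithmic gain is asymptotic, and we have not tuned SLT or run experiments. In particular, these worst-case results do not contradict the empirical advantage of IUPM over NIPM reported by Koebler et al. It remains open whether one estimator attains both the coefficient $2$ and the remainder $O(r_n)$.

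## A THEORETICAL PROOFS

Throughout, $C$ depends only on $d$, and $B(x,r)$ is a closed ball. Ties between assignments are broken without looking at labels.

For the upper bounds, fix a chain. It suffices to prove each bound with $\mathbb EA$ in place of $V_t^*$. For the analysis only, attach to each $x_i$ an independent copy of the chain conditioned on $X_t=x_i$. Write $z_i$ for its starting point, $A_i$ for its cost, and $\Delta_i=c(x_i,z_i)$. The $z_i$ are i.i.d. with law $P_0$ and independent of the source sample. The triangle inequality gives $L\Delta_i\le A_i$.

### A.1 Proving Proposition 1

Since the loss is 1-Lipschitz, Definition 1 gives, for every prediction $a$,
$$|\mu_s(a,x)-\mu_{s-1}(a,x')|\le L_s\,c(x,x')\qquad(x\in S_s,\ x'\in S_{s-1}). \tag{4}$$
Summing along the chain with $a=f(X_t)$ proves (a).

**Lemma 1.** *Let $L_k=L$. For any $u,u'\in S_0\times\dots\times S_t$ and any $a$,*
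$$|\mu_t(a,u_t)-\mu_0(a,u'_0)|\le L\,c(u_t,u'_0)+2\sum_{s>k}L_sc(u_s,u_{s-1})+2\sum_{s<k}L_sc(u'_s,u'_{s-1}).$$

*Proof.* Sum (4) along $u'_0,\dots,u'_{k-1},u_k,\dots,u_t$. Bound the crossing step by
$$c(u_k,u'_{k-1})\le\sum_{s>k}c(u_s,u_{s-1})+c(u_t,u'_0)+\sum_{s<k}c(u'_s,u'_{s-1}),$$
and use $L_k\le L_s$. ∎

For (b), also attach to each $Z_j$ a chain conditioned on $X_0=Z_j$. Apply Lemma 1 to the chains of $x_i$ and $Z_{\tau(i)}$, and average over $i$. Each chain is used once, so
$$\mathbb E\,\frac1n\sum_i\big|\mu_t(f(x_i),x_i)-\mu_0(f(x_i),Z_{\tau(i)})\big|\le L\,\mathbb E\mathcal W(\hat P_0,\hat P_t)+2\,\mathbb EA.$$
Now $\mathbb E\mathcal W(\hat P_0,\hat P_t)\le\mathcal W(P_0,P_t)+w_n(P_0)+w_n(P_t)$, and $L\mathcal W(P_0,P_t)\le\mathbb EA$.

Two errors remain: the label noise given the inputs, and the deviation of $\frac1n\sum_i\mu_t(f(x_i),x_i)$ from $\mathcal L_t$. Each is a centered average of $n$ independent $[0,1]$-valued variables and contributes at most $1/(2\sqrt n)$. ∎

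When $L_1=L$, Lemma 1 gives
$$|\mu_t(a,x_i)-\mu_0(a,z)|\le L\,c(x_i,z)+2A_i\qquad\text{for all }z\in S_0. \tag{5}$$

### A.2 Proving the Upper Bound in Theorem 1

**Lemma 2.** *The function $\kappa$ is a probability density on $[0,\infty)$. Its tail $G(u)=\int_u^\infty\kappa$ satisfies $G(u)\le\min\{1,2/(Ku)\}$. Also, $\sum_k|\theta_k|\le9^K$.*

*Proof.* The $\Lambda_j$ are orthonormal in $L^2(e^{-u}du)$ and satisfy
$$u\Lambda_j=(2j+1)\Lambda_j-(j+1)\Lambda_{j+1}-j\Lambda_{j-1}.$$
With $a_j=(K-j)_+$, it follows that
$$\int q^2e^{-u}du=\sum_ja_j^2=\frac{K(K+1)(2K+1)}6,$$
$$\int uq^2e^{-u}du=\sum_j(j+1)(a_j-a_{j+1})^2=\frac{K(K+1)}2.$$
So $\kappa$ is a density with mean $3/(2K+1)$, and Markov's inequality bounds $G$.

The coefficients of $q$ alternate in sign, hence so do those of $q^2$. Therefore $\sum_k|\theta_k|=\|q(-\,\cdot)\|^2/\sum_ja_j^2$, with the norm of $L^2(e^{-u}du)$. Since $\|u^i/i!\|=\binom{2i}i^{1/2}\le2^i$, we have $\|\Lambda_j(-\,\cdot)\|\le3^j$. Cauchy–Schwarz gives $\sum_k|\theta_k|\le\sum_{j<K}9^j\le9^K$. ∎

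The event $M>2m$ has probability at most $1/m$, and clipping cannot increase the error. We may therefore assume an unlimited supply of source pairs and analyze the unclipped average. The pool is then a Poisson process. Let $\mathcal F$ be generated by the targets, their chains and the base inputs.

**Step 1: Variance.** Given $\mathcal F$, the variables $\hat\ell_i$ and $\hat\ell_j$ are independent unless $\tau(i)=\tau(j)$, or both points are uncrowded and $|x_i-x_j|\le2H$. For each $i$, there are at most $m^{1/5}+2$ such $j$. Since $|\hat\ell_i|\le1+9^K\le10m^{1/20}$,
$${\rm Var}\Big(\frac1m\sum_i\hat\ell_i\ \Big|\ \mathcal F\Big)\le Cm^{-7/10}.$$
This is at most $Cr_n^2$ for $d\ge3$, because $7/10>2/3$. For $d\le2$, all points are crowded and the variance is at most $2/m$.

**Step 2: The conditional mean.** We claim that
$$\mathbb E[\hat\ell_i\mid\mathcal F]=\int\mu_0(f(x_i),z)\,\nu_i(dz) \tag{6}$$
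for a probability measure $\nu_i$ on $S_0$. For crowded points, take $\nu_i=\delta_{Z_{\tau(i)}}$.

For uncrowded points we use the Mecke formula (Last and Penrose, 2017, Theorem 4.1). It states that a Poisson process $\Pi$ with finite intensity $\lambda$ satisfies $\mathbb E\sum_{p\in\Pi}F(p,\Pi\setminus p)=\int\mathbb EF(p,\Pi)\,\lambda(dp)$ for bounded measurable $F$.

A pool point at $z$ with mark $\xi\in[0,1]$ is preceded in the list by a Poisson number of points, with mean
$$u(z,\xi)=mP_0\{z':|z'-x_i|<|z-x_i|\}+m\xi\,P_0\{z':|z'-x_i|=|z-x_i|\}.$$
By (3), its expected weight is $\kappa(u(z,\xi))\ge0$. The map $u$ sends $mP_0\otimes d\xi$, restricted to $z\in B(x_i,r)$, to Lebesgue measure on $[0,mP_0(B(x_i,r))]$. Thus, for $r\le H$, the expected total weight of pool points in $B(x_i,r)$ is $1-G(mP_0(B(x_i,r)))$.

The remaining expected weight, $G(mP_0(B(x_i,H)))$, goes to the base point, whose label is independent of the pool. This proves (6).

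Integrating the tail of the distance, and using $B(z_i,r)\subseteq B(x_i,r+\Delta_i)$, we obtain for uncrowded points
$$\begin{aligned}\int|x_i-z|\,d\nu_i&\le\int_0^HG\big(mP_0(B(x_i,r))\big)dr+\big(|x_i-Z_{\tau(i)}|-H\big)_+\\&\le\Delta_i+J_i+\omega_i(|x_i-Z_{\tau(i)}|),\end{aligned} \tag{7}$$
where $J_i=\int_0^HG(mP_0(B(z_i,r)))\,dr$.

For $r\le1$, partition the unit cube into at most $Cr^{-d}$ sets of diameter at most $r$. Each set contributes at most $1$ to $\mathbb E[1/P_0(B(z_i,r))]$. Hence, for $d\ge3$, Lemma 2 gives
$$\mathbb EJ_i\le\int_0^H\min\Big\{1,\frac C{mKr^d}\Big\}dr\le C(mK)^{-1/d}\le Cr_n. \tag{8}$$

**Step 3: A comparison assignment.** Give every base point two slots. Process the dyadic partitions from the first one with cube diameter at most $1/m$ up to the whole cube. Within each cube, assign as many unassigned $z_i$ as possible to free slots. This yields an admissible map $\tau^*$. Put $\rho_i=|z_i-Z_{\tau^*(i)}|$.

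Let $N_Q$ and $N'_Q$ count the points $z_i$ and the base points in a cube $Q$. After $Q$ is processed, exactly $(N_Q-2N'_Q)_+$ of its points $z_i$ are unassigned. The two counts are independent binomials with the same parameters. Since $y_+\le e^{0.4y}$ and $e^{0.4}+e^{-0.8}<2$,
$$\mathbb E(N_Q-2N_Q')_+\le\exp\big(mP_0(Q)(e^{0.4}+e^{-0.8}-2)\big)\le1.$$
For $1/m\le r\le\sqrt d$, use the partition whose cube diameter lies in $(r/2,r]$. It gives
$$\mathbb E\,\#\{i:\rho_i>r\}\le Cr^{-d}. \tag{9}$$

If $d\le2$, integrating (9) yields $\mathbb E\frac1m\sum_i\rho_i\le Cm^{-1/2}$. The optimality of $\tau$ then gives
$$\mathbb E\,\frac1m\sum_i\int|x_i-z|\,d\nu_i\le2\,\mathbb E\Delta_1+Cr_n. \tag{10}$$

We now prove (10) for $d\ge3$. Let $I$ be the set of crowded indices with $\Delta_i\le H$. For every $i$,
$$\omega_i(|x_i-Z_{\tau^*(i)}|)\le\Delta_i+(\rho_i-H)_++\mathbf 1\{x_i\text{ crowded}\}\min\{\rho_i,H\}.$$
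For crowded $i\notin I$, the last term is at most $\Delta_i$. Together with (7) and the optimality of $\tau$, this gives
$$\sum_i\int|x_i-z|\,d\nu_i\le\sum_i\big[2\Delta_i+J_i+(\rho_i-H)_+\big]+\sum_{i\in I}\min\{\rho_i,H\}. \tag{11}$$
By (9),
$$\mathbb E\,\frac1m\sum_i(\rho_i-H)_+\le\frac{CH^{1-d}}m\le Cm^{-11/(10d)}.$$

For the last sum in (11), take a maximal set of crowded targets with pairwise distances above $4H$. It has at most $m^{4/5}$ members, because their $2H$-balls are disjoint and each contains more than $m^{1/5}$ targets. The $5H$-balls around its members cover $\{z_i:i\in I\}$.

For $1/m\le r\le H$, these balls meet at most $Cm^{4/5}(H/r)^d=Cm^{-1/10}r^{-d}$ cubes of the partition used in (9). Over that whole partition, $\mathbb E\sum_Q(N_Q-N'_Q)^2\le2m$. Since $(N_Q-2N'_Q)_+\le|N_Q-N'_Q|$, Cauchy–Schwarz gives
$$\mathbb E\,\#\{i\in I:\rho_i>r\}\le C\sqrt{m^{9/10}r^{-d}}.$$
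As $d/2>1$,
$$\mathbb E\,\frac1m\sum_{i\in I}\min\{\rho_i,H\}\le\frac1m+\int_0^\infty\min\Big\{1,C\sqrt{m^{-11/10}r^{-d}}\Big\}dr\le Cm^{-11/(10d)}.$$
Substituting these bounds and (8) into (11) proves (10).

**Step 4: Conclusion.** By (5), (6) and (10),
$$\mathbb E\,\frac1m\sum_i\big|\mathbb E[\hat\ell_i\mid\mathcal F]-\mu_t(f(x_i),x_i)\big|\le2\,\mathbb EA+2L\,\mathbb E\Delta_1+CLr_n\le4\,\mathbb EA+CLr_n.$$
Add the fluctuation from Step 1 and the target sampling error $1/(2\sqrt m)$. ∎

### A.3 Proving the Lower Bound in Theorem 1

Each construction hides a uniform sign $\sigma\in\{\pm1\}$.

**The drift term.** Let $v=\min\{V,1/2\}$, and take $t$ large enough that $\varepsilon=v/(Lt)\le1$. A single atom hops between two points at distance $\varepsilon$. Its label at time $s$ is ${\rm Ber}(1/2+\sigma sL\varepsilon)$. With $f\equiv0$, we have $\mathcal L_t=1/2+\sigma v$, and the data do not depend on $\sigma$. So $R_n\ge v$. This remains true if all input laws and $\eta_0$ are known.

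**The parametric term.** Take a fixed atom with label law ${\rm Ber}(1/2+\sigma/(8\sqrt n))$. The two data laws have Kullback–Leibler divergence at most $4/15$. Pinsker's inequality and the two-point argument give $R_n\gtrsim n^{-1/2}$. This settles $d\le2$ and any bounded range of $n$.

**The term $(n\log n)^{-1/d}$.** Let $d\ge3$ and let $n$ be large in terms of $d$ and $L$. In this part, set
$$K=\lceil2\log_2n\rceil,\qquad a=\frac1{4K^2},\qquad\lambda=\frac K{24},\qquad M=\frac n{\lambda a}=96nK.$$

*A moment-matching variable.* Markov's polynomial inequality states that $\sup_{[0,1]}|p'|\le2K^2\sup_{[0,1]}|p|$ when $\deg p\le K$. It gives $\sup_{[0,1]}|p|\le\sup_{[a,1]}|p|+\frac12\sup_{[0,1]}|p|$, so $|p(0)|\le2\sup_{[a,1]}|p|$. By Hahn–Banach and Riesz representation, there is a signed measure $\psi$ on $[a,1]$, of total variation at most $2$, with $\int p\,d\psi=p(0)$ for all such $p$.

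Let $\phi=d\psi/d|\psi|\in\{\pm1\}$, and set $\phi(0)=1$. Let $U$ have law $\frac a{2u}|\psi|(du)$ on $[a,1]$, with its remaining mass at $0$. Then
$$\mathbb EU\le a,\qquad\mathbb E[U\phi(U)]=\frac a2,\qquad\mathbb E[U^r\phi(U)]=0\quad(2\le r\le K+1). \tag{12}$$

*The shift.* Choose sites $g_0,\dots,g_M\in[1/4,3/4]^d$ at mutual distance at least $h\asymp M^{-1/d}$. Put $b=Lh/4\le1/2$ and $\varepsilon=\min\{h/4,V/L\}$. Fix a model with $f(g_k+\varepsilon e_1)=0$ and $f(g_k-\varepsilon e_1)=1$ for all $k$.

Draw independent copies $U_k$ of $U$ and independent uniform signs $\zeta_k$. Set $p_0=1$ and $\beta_0=0$. For $k\ge1$, set $p_k=\lambda U_k/(2n)$ and $\beta_k=\sigma\zeta_k\phi(U_k)$. Take $t=1$ and
$$P_0\propto\sum_kp_k\delta_{g_k},\qquad P_1\propto\sum_kp_k\delta_{g_k+\zeta_k\varepsilon e_1}.$$
At both times, the atom of site $k$ has label law ${\rm Ber}(1/2+b\beta_k)$. Atoms of different sites are at least $h/2=2b/L$ apart. So Definition 1 holds with $V_1\le V$, and
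$$\mathcal L_1=\frac12+\sigma b\,\frac{\sum_{k\ge1}p_k\phi(U_k)}{1+\sum_{k\ge1}p_k}.$$
By (12), the sum in the numerator has mean $1/4$, and the sum in the denominator has mean at most $1/2$. Both have variance at most $\lambda/(4n)\to0$. Thus $\sigma(\mathcal L_1-1/2)\ge b/10$ with probability $1-o(1)$.

*Indistinguishability.* Give the estimator counts $N_k,N'_k\sim{\rm Poi}(2np_k)$, independent given the shift. Also reveal $\beta_k$ if $N_k\ge1$, and $\zeta_k$ if $N'_k\ge1$. It can simulate both batches by ordering the counted points at random, keeping the first $n$, and drawing the source labels. This fails with probability $o(1)$, since $p_0=1$.

Given $\sigma$, the observations at different sites are independent, and site $0$ carries no information. At a site $k\ge1$, each of $\beta_k$ and $\zeta_k$ alone is a uniform sign independent of $U_k$. So the two hypotheses differ only when both counts are positive. Their total variation distance at one site is
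$$\sum_{i,j\ge1}\frac{\big|\mathbb E[\phi(U)e^{-2\lambda U}(\lambda U)^{i+j}]\big|}{i!\,j!}\le\sum_{r>K+1}\frac{(4\lambda)^r}{r!}\le\sum_{r>K+1}(e/6)^r\le2^{-K}.$$
The first inequality follows by expanding the exponential and applying (12). Over all sites, the distance is at most $M2^{-K}=o(1)$.

Every estimator therefore has $\sigma(\hat{\mathcal L}-1/2)\le0$ with probability at least $1/2-o(1)$. For large $n$, its average error is at least $b/40\asymp L(n\log n)^{-1/d}$. None of the $o(1)$ terms depends on $V$.

The three lower bounds, Appendix A.2 and the trivial bound $R_n\le1$ prove Theorem 1. ∎

### A.4 Proving Theorem 2

**Upper bound.** Fix $i$ and put $a=f(x_i)$. Let $\tilde\ell_i$ be the $i$-th summand of the estimator. Let $E_i$ be the largest absolute deviation of $\bar\ell_i(Q)$ from its mean given the inputs, over heavy $Q$, with $E_i=0$ if there is none. There are at most $n$ heavy cubes, so Hoeffding's lemma and the sub-Gaussian maximal inequality give
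$$\mathbb EE_i\le\sqrt{\log(2n)/(2k)}\le h.$$

For every source point $z\in Q$, inequality (5) gives
$$\mu_0(a,z)+L\,{\rm dist}(x_i,Q)\ge\mu_t(a,x_i)-2A_i-L\sqrt d\,h.$$
For the reverse direction, let $Q_i$ be the cube containing $z_i$, and let $z\in Q_i$ be a source point. Replace the starting point of the chain by $z$ and sum (4). This gives
$$\mu_0(a,z)\le\mu_t(a,x_i)+A_i+L\sqrt d\,h.$$
Also, $L\,{\rm dist}(x_i,Q_i)\le L\Delta_i\le A_i$. Hence
$$|\tilde\ell_i-\mu_t(a,x_i)|\le2A_i+L\sqrt d\,h+E_i+\mathbf 1\{Q_i\text{ is not heavy}\}.$$
The points $z_i,Z_1,\dots,Z_n$ are exchangeable. At most $kh^{-d}$ of them lie in cubes containing at most $k$ of them. So the last event has probability at most $kh^{-d}/(n+1)\le Ch$. Average over $i$ and add the target sampling error $1/(2\sqrt n)$.

**Lower bound.** Fix $n$ and $\beta\in(0,1)$. We use only the first three coordinates.

*Geometry.* Consider horizontal circles around the vertical axis of the unit cube, with radii in $[1/4,(1+\beta)/4]$. Describe an angle by its arc length $y\in\mathbb T=\mathbb R/\frac\pi2\mathbb Z$ on the circle of radius $1/4$.

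Two points at angular distance $\delta$ are at Euclidean distance at least $\frac12\sin2\delta$. Choose $b\le1/L$ such that $2b$ divides $\pi/2$, and small enough that this distance is always at least $\min\{\delta,b\}/(1+\beta)$. Let
$$\Phi(y)={\rm dist}(y,2b\mathbb Z)-b/2.$$
This function is 1-Lipschitz with oscillation $b$. Write $\Phi'$ for its right derivative. Set $f=0$ where $\Phi'=1$, and $f=1$ elsewhere. Assume $0<V\le Lb/2$.

Fix an integer $J\ge1+1/\beta$. Let $g$ divide $\pi/2$, and put $\varepsilon=g/(2J)$. We will let $g\to0$. Keep the circles whose radius and height lie on grids of spacing $g$.

On each circle and for each $k$, place one particle at an independent uniform angle in
$$\{kg,\ kg+2\varepsilon,\ \dots,\ (k+1)g-2\varepsilon\}.$$
There are $N\asymp_\beta g^{-3}$ particles. Let $\chi:\mathbb T\to\mathbb T$ map $[kg,(k+1)g-2\varepsilon]$ increasingly and linearly onto $[kg,(k+1)g]$, and be constant on the remaining gaps. Then $\chi$ is $(1+\beta)$-Lipschitz and moves each point by at most $2\varepsilon$.

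*The shift.* Let $\sigma$ be a uniform sign and $L'=L/(1+\beta)^3$. At time $s$, a particle with initial angle $y$ sits at angle $y-\sigma s\varepsilon$ and has label law
$${\rm Ber}\big(\tfrac12+L'\,\Phi(\chi(y)+\sigma s\varepsilon)\big).$$
Let $P_s$ be uniform on the particles. We may take $\varepsilon_s=(1+\beta)\varepsilon$. Put $D=V/(L(1+\beta))$ and $t=\lfloor D/\varepsilon\rfloor$, so that $V_t\le V$.

To check Definition 1, compare a particle at time $s$ with a particle at time $s-1$. Let $\delta_0$ be their initial angular distance. Let $\delta\ge\delta_0-\varepsilon$ and $r$ be the angular and Euclidean distances between the compared positions. The arguments of $\Phi$ differ by at most the following amounts.

- For the same particle, $\varepsilon=\delta$.
- For distinct particles on one circle, $(1+\beta)(\delta_0-2\varepsilon)+\varepsilon\le(1+\beta)\delta$. This uses that the arc between their initial angles contains a gap on which $\chi$ is constant.
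- For particles on different circles, $(1+\beta)\delta_0+\varepsilon\le(1+\beta)(\delta+2\varepsilon)$. Here $2\varepsilon\le\beta g\le\beta r$.

In all cases the values of $\Phi$ differ by at most
$$(1+\beta)\big(\min\{\delta,b\}+\beta r\big)\le(1+\beta)^3r.$$
So Definition 1 holds with $L_s\equiv L$.

*Separation.* At time $t$, a particle has expected loss
$$\tfrac12+L'\,\Phi'(y-\sigma t\varepsilon)\,\Phi(\chi(y)+\sigma t\varepsilon).$$
Let $F(u)$ be the average of $\Phi'(x)\Phi(x+u)$ over $x\in\mathbb T$. Then $F(0)=0$, and $F'(u)=1-2|u|/b$ for $|u|\le b$. Each circle has one particle in every interval $[kg,(k+1)g)$, so $\mathcal L_t$ is an average of Riemann sums. As $g\to0$, uniformly over the placements,
$$\mathcal L_t\to\tfrac12+L'F(2\sigma D)=\tfrac12+2\sigma L'D\,(1-2D/b).$$

*Indistinguishability.* Consider the modified experiment in which a particle's initial angle is redrawn whenever the particle is sampled. It can be coupled to the real experiment unless some particle is sampled twice. That event has probability at most $n^2(t+1)^2/N=O(g)$, because $t=O(1/g)$.

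In the modified experiment, all observations are independent given $\sigma$. At time $s$, the circle is uniform and the angle is uniform on $2\varepsilon\mathbb Z+s\varepsilon$, for either value of $\sigma$. The label law at time $0$ does not involve $\sigma$ either. Hence the two real data laws have total variation distance $O(g)$.

Letting $g\to0$ in the two-point argument gives
$$R_n(V,L)\ge2L'D\Big(1-\frac{2D}b\Big)\ge\frac{2V}{(1+\beta)^4}\Big(1-\frac{2V}{Lb}\Big).$$
The right side does not depend on $n$. Given $\alpha<2$, choose first $\beta$ and then $\bar V$ small enough. Finally, $R_n$ is nonincreasing in $n$, so the inner limit in the theorem exists. The two bounds give the stated double limit. ∎

### A.5 Proving Proposition 2

Let $p_s$ be the mass of the input $1$ in the measure used at time $s$. IUPM reports $\Pr(\xi_0\ne\xi_t)$, where $(\xi_s)$ is the Markov chain with marginals ${\rm Ber}(p_s)$ and optimal consecutive couplings.

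If $p_s>p_{s-1}$, state $1$ stays put and state $0$ moves with probability $(p_s-p_{s-1})/(1-p_{s-1})$. The case $p_s<p_{s-1}$ is symmetric, and nothing moves if $p_s=p_{s-1}$. So $\mathbb E[\xi_s\mid\xi_{s-1}]$ is affine with slope in $[0,1-|p_s-p_{s-1}|]$. Bounding ${\rm Cov}(\xi_0,\xi_t)$ by $1/4$ times the product of the slopes gives
$$\hat{\mathcal L}_t^{\rm IUPM}\ge p_0+p_t-2p_0p_t-\frac12\prod_{s=1}^t\big(1-|p_s-p_{s-1}|\big). \tag{13}$$
With $p_0=1/2$, this proves (a).

In (b), the $p_s$ are independent with mean $1/2$. The variable $S=2n(p_1-p_0)$ is a sum of $2n$ independent uniform signs. Hölder's inequality gives
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{2n/3},$$
so $\mathbb E|p_1-p_0|\ge1/\sqrt{6n}$. Keep only the factors with odd $s$ in (13), which are independent, and take expectations:
$$\mathbb E\hat{\mathcal L}_t^{\rm IUPM}\ge\frac12-\frac12\Big(1-\frac1{\sqrt{6n}}\Big)^{t/2}\ge\frac12\big(1-e^{-t/(5\sqrt n)}\big).$$
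Since $\mathcal L_t=0$, this proves (b). ∎
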